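\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the point counting property of soft power diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustered data set can rarely be separated without error. Soft power diagrams, introduced by Borgwardt, are classifiers for which the user prescribes how many errors to accept. For a parameter $t$, every local optimum of either of his two non-convex programs has at most $t$ margin errors and at least $t+1$ support vectors, and its margin is maximal for these bounds.

We give a short, direct proof of this theorem. Raising the margin together with $t$ slack variables improves the objective, and so does lowering it together with $t+1$ of them. Both moves must therefore be blocked by a constraint, and the two blocking constraints determine the margin. The same argument covers both programs, for free and for fixed sites. It uses no multipliers, derivatives or convexity.
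\end{abstract}

\section{Introduction}
A natural way to turn a clustering of points in $\mathbb{R}^d$ into a classifier is to divide the space into one convex cell per cluster. Power diagrams \cite{a-87} provide such cells. Ideally, each point lies in the cell of its cluster and keeps a large distance, the {\bf margin}, from the boundary. For noisy data some points have to be exempted from this requirement, and one wants to control their number.

\subsection{Motivation and state of the art}
Think of customers assigned to facilities, and of a planner who can afford to review $t$ of the assignments. The planner needs a diagram and a margin which at most $t$ customers violate. Borgwardt \cite{b-15} designed two programs for this task, one counting violated hyperplanes and one counting violating points. His main result is their {\bf point counting property}: at a local optimum there are at most $t$ {\bf margin errors} and at least $t+1$ {\bf support vectors}. It is a multiclass counterpart of the $\nu$-property of support vector machines \cite{sswb-00}.

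The proof in \cite{b-15}, the only one we know of for these programs, sets up a Lagrange function with three families of multipliers for each program. It then counts multipliers by means of stationarity and complementary slackness. In particular, it relies on the existence of multipliers at a local optimum of a non-convex program.

The closest precursor of our proof is the graphical argument for the $\nu$-property, given by Sch\"olkopf et al.\ \cite{sbsw-99} for regression and by R\"atsch et al.\ \cite{rssmom-00} for boosting. There one moves the margin in both directions and observes that the penalty changes at a rate proportional to the number of margin errors, or of support vectors. We take the idea of moving the margin from these papers. It is also well known that objectives of this kind select a quantile; see Koenker and Bassett \cite{kb-78}, Rockafellar and Uryasev \cite{ru-02} and, for support vector machines, Takeda and Sugiyama \cite{ts-08}. Yang et al.\ \cite{y-24} use the $\nu$-property to locate the binary margin among the sorted margins of the data points. None of these results is needed below.

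\subsection{Results and outline}
We prove both main theorems of \cite[Sections 3.2 and 3.3]{b-15} at once (Theorem \ref{thm:main}), including the maximality of the margin. All of their claims follow from one equation: the margin is the $(t+1)$-st smallest signed distance.

Our contribution is a shorter route to this statement. To turn the graphical or the quantile argument into a proof for Borgwardt's programs, one shows that the slack variables are minimal at a local optimum, eliminates them, transfers local optimality to the resulting piecewise linear function of the margin, and evaluates its one-sided slopes. We avoid these four steps by moving a \emph{prescribed} number of slack variables, first $t$ and then $t+1$, whether or not they belong to margin errors or support vectors. Both moves are then improving by the choice of the penalty coefficient, and it only remains to name the constraints that can block them.

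Section 2 fixes the notation. Section 3 contains the programs, the theorem and its proof. In Section 4 we record what the proof says about outliers and about the objective value.

\section{Power diagrams and signed distances}
Let $X:=\{x_1,\dots,x_n\}\subset\mathbb{R}^d$, and let $\mathcal{C}:=(C_1,\dots,C_k)$ be a {\bf clustering} of $X$, that is, a partition into $k\geq 2$ nonempty clusters. We write $c(l)$ for the index of the cluster containing $x_l$, and $c_i$ for the arithmetic mean of $C_i$. As in \cite{b-15}, the means are assumed to be distinct.

For distinct {\bf sites} $S:=(s_1,\dots,s_k)$ in $\mathbb{R}^d$ and for $\gamma\in\mathbb{R}^k$, put
$$s_{ij}:=\frac{s_j-s_i}{\|s_j-s_i\|},\qquad \gamma_{ij}:=\frac{\gamma_j-\gamma_i}{\|s_j-s_i\|}\qquad(i\neq j).$$

\begin{definition}[Power diagram]
The {\bf $(S,\gamma)$-power diagram} consists of the cells
$$P_i:=\{x\in\mathbb{R}^d:\ s_{ij}^Tx\leq\gamma_{ij}\text{ for all }j\neq i\}\qquad(i\leq k).$$
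\end{definition}
Cells may be degenerate, as they may be in the programs of \cite{b-15}; see Section \ref{sec:cells}. A diagram enters our argument only through the following numbers.

\begin{definition}[Signed distances]
For $l\leq n$ and $j\neq i:=c(l)$, let
$$\delta_{jl}:=\gamma_{ij}-s_{ij}^Tx_l,\qquad \delta_l:=\min_{j\neq c(l)}\delta_{jl}.$$
\end{definition}
Thus $|\delta_{jl}|$ is the Euclidean distance from $x_l$ to the hyperplane $s_{ij}^Tx=\gamma_{ij}$, and $\delta_{jl}$ is negative exactly when $x_l$ is on the wrong side.

\section{Soft power diagrams}
We first recall the two ways of counting errors and the two programs of \cite{b-15}. We then treat them in a single proof.

\subsection{Support vectors, margin errors and the two programs}
\begin{definition}[Support vectors and margin errors]
Let $S$, $\gamma$ and a margin $\epsilon\in\mathbb{R}$ be given. A pair $(j,l)$ with $j\neq c(l)$ is a {\bf multiclass support vector} if $\delta_{jl}\leq\epsilon$, and a {\bf multiclass margin error} if $\delta_{jl}<\epsilon$. A point $x_l$ is a {\bf support vector point} if $\delta_l\leq\epsilon$, and a {\bf margin error point} if $\delta_l<\epsilon$.
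\end{definition}

Let $t\geq1$ be an integer. The penalty coefficient of both programs is $f:=\frac{t+1/2}{t(t+1)}$. Since $t<t+\frac12<t+1$, it satisfies
\begin{equation}\label{eq:f}
tf<1<(t+1)f.
\end{equation}
The first program, in the variables $(S,\gamma,\epsilon,\xi)$, has a slack variable for each pair:
$$
\begin{array}{lrcll}
(P_{\text{MME}})\quad & \multicolumn{4}{l}{\max\ \ \epsilon-f\sum\limits_{l=1}^n\sum\limits_{j\neq c(l)}\xi_{jl}}\\[2ex]
& s_{ij}^Tx_l+\epsilon & \leq & \gamma_{ij}+\xi_{jl}\quad & (l\leq n,\ j\neq i:=c(l))\\
& (s_j-s_i)^T(c_j-c_i) & \geq & 1 & (i<j\leq k)\\
& \xi_{jl} & \geq & 0 & (l\leq n,\ j\neq c(l)).
\end{array}
$$
The second has a slack variable for each point:
$$
\begin{array}{lrcll}
(P_{\text{MEP}})\quad & \multicolumn{4}{l}{\max\ \ \epsilon-f\sum\limits_{l=1}^n\xi_{l}}\\[2ex]
& s_{ij}^Tx_l+\epsilon & \leq & \gamma_{ij}+\xi_{l}\quad & (l\leq n,\ j\neq i:=c(l))\\
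& (s_j-s_i)^T(c_j-c_i) & \geq & 1 & (i<j\leq k)\\
& \xi_{l} & \geq & 0 & (l\leq n).
\end{array}
$$
The middle constraints keep the sites distinct. A feasible point of either program is called a {\bf soft power diagram} of margin $\epsilon$.

The first constraints say that $\epsilon-\xi_{jl}\leq\delta_{jl}$ in $(P_{\text{MME}})$, and that $\epsilon-\xi_l\leq\delta_l$ in $(P_{\text{MEP}})$. So each slack variable comes with one signed distance, namely the one with the same index.

\subsection{Bounding the number of margin errors}
From now on, margin errors and support vectors are the multiclass ones for $(P_{\text{MME}})$, and they are margin error points and support vector points for $(P_{\text{MEP}})$.

\begin{theorem}[Borgwardt \cite{b-15}]\label{thm:main}
Let $(S^*,\gamma^*,\epsilon^*,\xi^*)$ be a local optimum of $(P_{\text{\rm MME}})$ or of $(P_{\text{\rm MEP}})$. Then this soft power diagram has at most $t$ margin errors and at least $t+1$ support vectors. For fixed $S^*$ and $\gamma^*$, no margin larger than $\epsilon^*$ satisfies these bounds.
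\end{theorem}

\begin{proof}
Keep $S^*$ and $\gamma^*$ fixed. Renumber the slack variables as $\xi_1,\dots,\xi_N$ so that their signed distances satisfy $\delta_1\leq\dots\leq\delta_N$. The objective is $\epsilon-f\sum_a\xi_a$, and the constraints involving $\epsilon$ or $\xi$ are
\begin{equation}\label{eq:con}
\epsilon-\xi_a\leq\delta_a,\qquad \xi_a\geq0\qquad(a\leq N).
\end{equation}
We make two moves, each starting at the local optimum.

\emph{Raise $\epsilon$ and all $\xi_a$ with $a\leq t$ by $h>0$.} The objective gains at least $(1-tf)h$, which is positive by \eqref{eq:f}. So the move is infeasible for all small $h$. The only constraints it can violate are $\epsilon-\xi_a\leq\delta_a$ with $a>t$, so one of these is tight at the optimum. Hence $N>t$ and, for this $a$,
$$\epsilon^*=\delta_a+\xi_a^*\geq\delta_a\geq\delta_{t+1}.$$

\emph{Lower $\epsilon$ and all $\xi_a$ with $a\leq t+1$ by $h>0$.} The objective gains $((t+1)f-1)h$, which is again positive. The only constraints this move can violate are $\xi_a\geq0$ with $a\leq t+1$, so one of these is tight at the optimum. For this $a$,
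$$\epsilon^*=\epsilon^*-\xi_a^*\leq\delta_a\leq\delta_{t+1}.$$

Thus $\epsilon^*=\delta_{t+1}$. So only the indices $1,\dots,t$ can be margin errors. The indices $1,\dots,t+1$ are all support vectors, and all of them are margin errors for any larger margin.
\end{proof}

The proof allows ties among the distances and margins of either sign. As neither move changes $S$ or $\gamma$, it remains valid under arbitrary constraints on these variables. In particular, it applies to the linear programs $(P_{\text{MME}}')$ and $(P_{\text{MEP}}')$, which arise by fixing distinct sites and dropping the middle constraints. This gives the two corollaries for fixed sites in \cite{b-15}.

\begin{corollary}\label{cor:fixed}
The conclusions of Theorem \ref{thm:main} hold for every optimal solution of $(P_{\text{\rm MME}}')$ and of $(P_{\text{\rm MEP}}')$.
\end{corollary}

\subsection{Degenerate cells}\label{sec:cells}
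The definition of a power diagram in \cite{b-15} asks for $d$-dimensional cells. The programs there do not impose this, and the proof there regards every feasible point as a soft power diagram, as we have done. If full dimension is added as a constraint on $(S,\gamma)$, our proof applies unchanged. It cannot be added to the conclusion of the theorem, as the following example shows.

Let $d=1$ and $t=1$, so that $f=\frac34$, and let $C_1=\{-3,1\}$, $C_2=\{0\}$, $C_3=\{-1,3\}$. The means are $-1,0,1$, so feasible sites satisfy $s_1<s_2<s_3$. In either program, the points $1\in C_1$ and $-1\in C_3$ give constraints
$$1+\epsilon\leq\gamma_{13}+\xi',\qquad 1+\epsilon\leq-\gamma_{13}+\xi''$$
with two different slack variables $\xi',\xi''$. The objective is therefore at most $\epsilon-\frac12(\xi'+\xi'')\leq-1$. The feasible point $S=(-1,0,1)$, $\gamma=(0,1,0)$, $\epsilon=-1$, $\xi=0$ attains this bound. It is a global optimum, and its cell $P_2=\{x:\ x\geq1,\ x\leq-1\}$ is empty.

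\section{Applications}
The outlier detection algorithm of \cite{b-15} reports the points with positive slack, and the least-squares thresholds of \cite{b-15} depend on the sign of the optimal margin. The equation $\epsilon^*=\delta_{t+1}$ describes both. It also yields the objective value, in a form familiar from conditional value-at-risk \cite{ru-02,ts-08}.

\begin{corollary}\label{cor:value}
Consider an optimum as in Theorem \ref{thm:main} or Corollary \ref{cor:fixed}, with signed distances $\delta_1\leq\dots\leq\delta_N$.
\begin{enumerate}
\item We have $\xi_a^*=\max\{0,\delta_{t+1}-\delta_a\}$ for all $a$. So the positive slack variables are exactly those of the margin errors.
\item The margin $\epsilon^*$ is nonnegative if and only if at most $t$ of the $\delta_a$ are negative.
\item The objective value is
$$\frac12\left(\frac{\delta_1+\dots+\delta_t}{t}+\frac{\delta_1+\dots+\delta_{t+1}}{t+1}\right).$$
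\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:con}, $\xi_a^*\geq\max\{0,\epsilon^*-\delta_a\}$. If this inequality were strict, slightly lowering $\xi_a$ alone would be a feasible improvement. Together with $\epsilon^*=\delta_{t+1}$, this proves the first two claims.

For $m=t$ and for $m=t+1$, the first claim gives $\sum_a\xi_a^*=\sum_{a\leq m}(\epsilon^*-\delta_a)$, that is,
$$\epsilon^*-\frac1m\sum_{a=1}^N\xi_a^*=\frac{\delta_1+\dots+\delta_m}{m}.$$
As $f=\frac12(\frac1t+\frac1{t+1})$, the third claim is the average of these two equations.
\end{proof}

\end{document}
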